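# Classical communication under time-translation symmetry: how much can entanglement help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a continuous symmetry of the noise make entangled codewords useless for classical communication? Wu proved this for channels covariant under all diagonal unitaries, and asked about other symmetries, such as the time evolution of a Hamiltonian. We show that additivity fails by an unbounded amount once the phases are those of individual qubits. For every large $n$ there is a channel on $n$ qubits, covariant under an independent phase rotation of each qubit, with Holevo information at most $n^{-1/8}$ and classical capacity at least $n^{1/8}$. It is covariant under every Hamiltonian $\sum_j\omega_j\sigma^z_j$, including one with nondegenerate, equally spaced levels. Conversely, on $n$ subsystems of any dimensions, this local symmetry limits the advantage to $n$ bits. The construction is probabilistic and rests on an operator inequality for randomly signed cubes. We also give an explicit channel that flips the signs of Majorana operators in two registers. It is irreducibly covariant under $O(m)\times O(m)$, and a short calculation shows that it is nonadditive for all large even $m$.

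## 1 Introduction

Which symmetries of a quantum channel guarantee that product codewords achieve its capacity? For a channel $\mathcal A$, product codewords achieve the Holevo information
$$
\chi_{\max}(\mathcal A)=\max_{\{p_x,\rho_x\}}\Big[S\Big(\sum_xp_x\mathcal A(\rho_x)\Big)-\sum_xp_xS(\mathcal A(\rho_x))\Big],
$$
while arbitrary codewords achieve the classical capacity $\mathcal C(\mathcal A)=\lim_k\frac1k\chi_{\max}(\mathcal A^{\otimes k})$ [1, 2]. We call $\mathcal C-\chi_{\max}$ the *entanglement advantage*.

Hastings showed that the advantage can be positive [3]. It can also be unbounded [4, 5], even while $\chi_{\max}$ tends to zero [4]. Examples on five qubits, with a finite Weyl symmetry and computer-assisted proofs, appeared in [6, 7]. In the other direction, Wu [8] proved that the advantage vanishes for every channel covariant under all diagonal unitaries. Wu then asked whether other kinds of covariance suffice, in particular covariance under $e^{-itH}$ for a Hamiltonian $H$.

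The question is interesting when $H$ has simple spectrum, since $H=0$ imposes no condition. If the differences $E_i-E_j$, $i\ne j$, of its levels are all distinct, then covariance under $H$ is the same as covariance under all diagonal unitaries, and Wu's theorem applies. That theorem does not cover independent spins in a field, or a truncated oscillator. To our knowledge, no counterexample with simple spectrum was known.

In this work we show that the theorem cannot be extended to these systems, even up to an additive constant.

- For all large $n$, some channel on $n$ qubits is covariant under the phase rotation of each qubit and has $\chi_{\max}\le n^{-1/8}$ and $\mathcal C\ge n^{1/8}$ (Theorem 4.1). The same bounds hold for every Hamiltonian whose spectrum contains an additive cube of dimension $n$ (Corollary 4.2).
- With local phase covariance on $n$ subsystems, the advantage is at most $n$ bits, whatever the local dimensions (Proposition 4.3).
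- For all large even $m$, an explicit mixture of Pauli unitaries on $m$ qubits has a positive advantage, although it is covariant under $O(m)\times O(m)$ (Theorem 5.1).

Both constructions use anticommutation to suppress the information carried by one use. Salek, Negari, Smith, Eisert and Leung [9] found nonadditivity for fermionic channels under parity superselection. Here all inputs are allowed and all tensor products are the ordinary ones. Bounding the output purity by a norm inequality of Haagerup type follows [10, 4], and announcing a randomly selected subsystem to the receiver also occurs in [6, 7]. Covariance restricts us to operators that shift the energy basis, so we prove a norm inequality for such shifts (Theorem 3.1).

## 2 Criteria for small Holevo information

Logarithms are to base two unless written $\ln$. We write $\mathrm{tr}$ for the normalized trace, $\langle X\rangle=\operatorname{Tr}\rho X$, and $K$ for universal constants that may change from line to line.

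A channel is *covariant* under $U$ if $\mathcal A(U\rho U^\dagger)=U\mathcal A(\rho)U^\dagger$ for all $\rho$. It is *$H$-covariant* if this holds for all $U=e^{-itH}$. A channel on $\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_n}$ is *locally phase-covariant* if it holds for all $U=U_1\otimes\cdots\otimes U_n$ with diagonal factors. The case $n=1$ is the class treated in [8].

If the output dimension is $D$, then
$$
\chi_{\max}(\mathcal A)\le\log D-\min_\rho S(\mathcal A(\rho))\le\max_\rho\log\big(D\operatorname{Tr}\mathcal A(\rho)^2\big).\tag{2.1}
$$

Let $\Gamma_{j,\alpha}$, with $j\in[N]$ and $\alpha$ in a finite set $\mathsf I$, be Hermitian unitaries that **anticommute whenever their first indices differ**. No relation is assumed for equal $j$. For $T\subseteq[N]$ and $\alpha\in\mathsf I^T$, the *monomial* $\Gamma_{T,\alpha}=\prod_{j\in T}\Gamma_{j,\alpha_j}$, in increasing order, has *support* $T$ and *degree* $|T|$. It satisfies
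$$
\Gamma_{T,\alpha}^\dagger=(-1)^{\binom{|T|}2}\Gamma_{T,\alpha}.\tag{2.2}
$$
A *form of degree $t$* is a real linear combination of monomials of degree $t$. It *avoids $j$* if none of their supports contains $j$. Put
$$
W_T=\sum_{\alpha\in\mathsf I^T}|\langle\Gamma_{T,\alpha}\rangle|^2,\qquad W_s=\sum_{|T|=s}W_T,\qquad Q_j=\sum_{\alpha\in\mathsf I}\Gamma_{j,\alpha}\otimes\Gamma_{j,\alpha}.
$$

The first criterion controls all degrees together. For Majorana operators, it is a generating-function version of the bounds on squared expectations studied in [11, 12].

**Lemma 2.1.** *For every state and all $z_1,\dots,z_N\ge0$,*
$$
\sum_TW_T\prod_{j\in T}z_j\le\sqrt2\prod_j\big(1+z_j^2\|Q_j\|^2\big)^{1/2}.
$$

*Proof.* By (2.2), $W_T=(-1)^{\binom{|T|}2}\operatorname{Tr}\big[(\rho\otimes\rho)\prod_{j\in T}Q_j\big]$. Also $(-1)^{\binom s2}=\operatorname{Re}\mathrm i^s+\operatorname{Im}\mathrm i^s$. The left side is therefore the sum of the real and imaginary parts of $\operatorname{Tr}[(\rho\otimes\rho)\prod_j(I+\mathrm iz_jQ_j)]$. Each $Q_j$ is Hermitian, so the $j$th factor has norm $(1+z_j^2\|Q_j\|^2)^{1/2}$. ∎

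The second criterion gives a better bound in low degree.

**Lemma 2.2.** *Let $1\le s\le\sqrt N$ and $L>0$. Suppose that for every $j$, every $t<s$, and all forms $Y_\alpha$ of degree $t$ avoiding $j$,*
$$
\Big\|\sum_\alpha\Gamma_{j,\alpha}Y_\alpha\Big\|^2\le L\sum_\alpha\|Y_\alpha\|^2.\tag{2.3}
$$
*Then $W_s\le(2L\sqrt N)^s$ for every state.*

*Proof.* For $t\le s$, let $L^tv_t$ be the supremum of $\|X\|^2$ over forms $X$ of degree $t$ whose coefficient vector $x$ has Euclidean norm at most one. Thus $v_0=1$. By (2.2), the expectations of the monomials of degree $s$ are all real or all imaginary. Hence $W_s\le L^sv_s$.

Fix such a form $X$ of degree $t$. For $U\subseteq[N]$, let $X_U$ be the sum of the terms whose support contains $U$, and let $x_U$ be their coefficient vector. Move the factors indexed by $U$ to the left, which only changes signs, and apply (2.3) once for each element of $U$. For $|U|=u$ this gives the first of the relations
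$$
\|X_U\|^2\le L^tv_{t-u}|x_U|^2,\qquad\sum_{|U|=u}|x_U|^2=\binom tu|x|^2 .
$$
The second holds because every support has $\binom tu$ subsets of size $u$.

Since $tX=\sum_jX_{\{j\}}$, the Cauchy–Schwarz inequality yields
$$
v_t\le\frac Nt\,v_{t-1}.\tag{2.4}
$$
If $t$ is odd, monomials with disjoint supports anticommute, so their products cancel in $X^2$. Inclusion–exclusion over the intersection of the two supports then gives
$$
X^2=\sum_{U\ne\emptyset}(-1)^{|U|+1}X_U^2 .
$$
As $X^\dagger=\pm X$, we have $\|X\|^2=\|X^2\|$. Hence
$$
v_t\le\sum_{u=1}^t\binom tuv_{t-u}\qquad(t\text{ odd}).\tag{2.5}
$$

We show by induction that $v_t\le(2\sqrt N)^t$, with an extra factor $t/\sqrt N\le1$ when $t$ is odd. For odd $t$, (2.5) gives
$$
v_t\le(2\sqrt N)^t\big(e^{t/(2\sqrt N)}-1\big)\le(2\sqrt N)^t\,\frac t{\sqrt N}.
$$
For even $t$, (2.4) gives $v_t\le\frac Nt(2\sqrt N)^{t-1}\frac{t-1}{\sqrt N}\le(2\sqrt N)^t$. ∎

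## 3 An operator inequality for signed cubes

Take $N$ registers of $\ell$ qubits each. For $x\in\{0,1\}^\ell$, let $x^a$ be $x$ with bit $a$ flipped. A *signing* assigns a sign $\varepsilon(x,a)=\varepsilon(x^a,a)$ to each edge of the cube. Given a signing $\varepsilon_j$ for each register, define on register $j$
$$
O_{j,(a,0)}|x\rangle=\varepsilon_j(x,a)|x^a\rangle,\qquad O_{j,(a,1)}|x\rangle=\mathrm i(-1)^{x_a}\varepsilon_j(x,a)|x^a\rangle .
$$
These are $\sigma^x_a$ and $\sigma^y_a$, multiplied by a common diagonal sign matrix on the other qubits of the register. Let $P_j$ be the product of the operators $\sigma^z$ in register $j$, and set
$$
\Gamma_{j,\alpha}=P_1\cdots P_{j-1}O_{j,\alpha},\qquad\alpha\in\mathsf I=[\ell]\times\{0,1\}.\tag{3.1}
$$
This family satisfies the assumptions of Section 2. Moreover, $\Gamma_{j,(a,0)}$ and $\Gamma_{j,(a,1)}$ anticommute. A phase rotation of qubit $a$ in register $j$ rotates this pair and fixes all the other operators (3.1).

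**Theorem 3.1 (Signed-cube inequality).** *For all large $\ell$ and all $N\le\ell^2$, there are signings such that the following hold for every $j$.*

*(a) For every $t$, inequality (2.3) holds for forms of degree $t$ avoiding $j$, with $L=K(t+1)\log^2\ell$.*

*(b) $\|Q_j\|\le K\sqrt\ell$.*

Part (a) is a weak finite-dimensional analogue of the Haagerup–Pisier inequality for free unitaries [13]. We choose all signs independently and uniformly, in the spirit of Bilu and Linial [14]. We first bound high moments for scalar coefficients, then pass to matrix coefficients, and finally take a union bound over a net.

We use three known results.

1. (Bandeira and van Handel [15].) Let a symmetric $D\times D$ matrix have entries $\pm b_{xy}$, with $|b_{xy}|\le1$ and independent uniform signs for $x\le y$. Its expected norm is at most $K\big(\max_x(\sum_yb_{xy}^2)^{1/2}+\sqrt{\log D}\big)$.
2. (Talagrand [16].) A convex $\lambda$-Lipschitz function $F$, evaluated at independent uniform signs, satisfies $\Pr(|F-\mathbb EF|>u)\le Ke^{-u^2/(K\lambda^2)}$.
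3. (Edge isoperimetry [17].) Any $v$ vertices of a cube span at most $\frac12v\log v$ edges.

Let $A_m$ be the randomly signed adjacency matrix of the $m$-dimensional cube. Its norm is a convex $\sqrt2$-Lipschitz function of the signs, so
$$
\mathbb E\|A_m\|\le K\sqrt m,\qquad\Pr\big(\|A_m\|>K\sqrt m+u\big)\le Ke^{-u^2/K}.\tag{3.2}
$$

**Lemma 3.2.** *For $m\ge1$ and $k\ge2$, we have $(\mathbb E\|A_m\|^{2k})^{1/2k}\le K\sqrt{m\log k}$.*

*Proof.* Split a real unit vector as $f=f'+f''$, where $f'$ keeps the entries of modulus greater than $k^{-1/2}$. Then
$$
\langle f,A_mf\rangle=\langle f',A_mf'\rangle+\langle2f'+f'',A_mf''\rangle .
$$
The support of $f'$ has fewer than $k$ vertices. By edge isoperimetry, each of its nonempty subsets contains a vertex with at most $\log k$ neighbours in that subset. We can therefore order the support so that every vertex has at most $\log k$ later neighbours.

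The compression of $A_m$ to the support is then $R+R^{\mathsf T}$, where $R$ has at most $\log k$ nonzero entries per row and at most $m$ per column. By the Schur test, $\|R\|\le\sqrt{m\log k}$. Thus
$$
\|A_m\|\le2\sqrt{m\log k}+2F,\qquad F=\sup\{\langle h,A_mg\rangle:\ |h|,|g|\le1,\ \|g\|_\infty\le k^{-1/2}\}.
$$
The function $F$ is a supremum of linear functions of the edge signs. Their coefficient vectors have squared norm
$$
\sum_{\text{edges }\{x,y\}}(h_xg_y+h_yg_x)^2\le2\sum_xh_x^2\sum_{y\sim x}g_y^2\le\frac{2m}k .
$$
Integrating Talagrand's tail bound gives $(\mathbb E|F-\mathbb EF|^{2k})^{1/2k}\le K\sqrt m$. Finally, $\mathbb EF\le\mathbb E\|A_m\|\le K\sqrt m$. ∎

**Lemma 3.3.** *Let $\ell,k\ge2$, and let $B_{x,a}$ be fixed square matrices of a common size with $\|B_{x,a}\|\le w_a$. For a random signing of the $\ell$-dimensional cube, put $M=\sum_{x,a}\varepsilon(x,a)|x^a\rangle\langle x|\otimes B_{x,a}$. Then*
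$$
\mathbb E\,\mathrm{tr}\,(M^\dagger M)^k\le\Big(K\log k\,\log\ell\,\sum_aw_a^2\Big)^k .
$$

*Proof.* Let $A(w)$ be the matrix obtained by replacing $B_{x,a}$ with the scalar $w_a$. Expand the trace over closed walks. The expected product of the signs along a walk is $0$ or $1$. The normalized trace of the corresponding product of matrices is bounded in modulus by the product of the weights. Hence
$$
\mathbb E\,\mathrm{tr}(M^\dagger M)^k\le\mathbb E\,\mathrm{tr}\,A(w)^{2k}.
$$
Order the directions so that $w_1\ge\dots\ge w_\ell\ge w_{\ell+1}:=0$. Then $A(w)=\sum_m(w_m-w_{m+1})A^{[m]}$, where $A^{[m]}$ uses the first $m$ directions with weight one. It is a direct sum of matrices distributed as $A_m$. The triangle inequality for the norm $(\mathbb E\,\mathrm{tr}|\cdot|^{2k})^{1/2k}$, Lemma 3.2 and summation by parts give
$$
\big(\mathbb E\,\mathrm{tr}A(w)^{2k}\big)^{1/2k}\le K\sqrt{\log k}\sum_mw_m(\sqrt m-\sqrt{m-1})\le K\sqrt{\log k}\,\sqrt{1+\ln\ell}\;|w|.\qquad∎
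$$

*Proof of Theorem 3.1.* (a) Fix $j$ and $t<N$, and condition on all signings except $\varepsilon_j$. Consider the real space of tuples $(Y_\alpha)$ of forms of degree $t$ avoiding $j$, with norm $(\sum_\alpha\|Y_\alpha\|^2)^{1/2}$. This space does not depend on $\varepsilon_j$. Its dimension is at most $k=(2N\ell)^{t+1}$, so its unit sphere has a $\frac12$-net with at most $5^k$ points.

Each $Y_\alpha$ is diagonal in register $j$, on which its monomials act as $I$ or $P_j$. Therefore $M=\sum_\alpha\Gamma_{j,\alpha}Y_\alpha$ has the form in Lemma 3.3, with $w_a=\|Y_{(a,0)}\|+\|Y_{(a,1)}\|$. On the unit sphere, $\sum_aw_a^2\le2$. Since $\|M\|^{2k}\le2^{N\ell}\,\mathrm{tr}(M^\dagger M)^k$, Markov's inequality gives, for a suitable $K$,
$$
\Pr\big(\|M\|^2>K\log k\,\log\ell\big)\le2^{N\ell}e^{-3k}.
$$
As $k\ge2N\ell$, the probability that this happens somewhere on the net is at most $(5\sqrt2e^{-3})^k\le e^{-2N\ell}$. Passing from the net to the sphere doubles the norm bound, and $\log k\le K(t+1)\log\ell$. A union bound over $j$ and $t$ proves (a) with probability tending to one.

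(b) Up to a unitary factor on the other registers, $Q_j$ acts on two copies of register $j$ by
$$
|x,y\rangle\longmapsto2\sum_{a:\,x_a\ne y_a}\varepsilon_j(x,a)\varepsilon_j(y,a)\,|x^a,y^a\rangle .
$$
It has $3^\ell$ invariant blocks, labelled by the set $V$ where $x$ and $y$ differ and by their common bits outside $V$. Each block is twice a signed adjacency matrix of a cube with directions $V$. The sign of an edge is the product of $\varepsilon_j$ on that edge and on its antipodal edge.

Blocks with $|V|\le1$ have norm at most $2$. In any other block, delete the edges in one direction, which changes the norm by at most $2$. Two opposite facets remain. The antipode of an edge in one facet lies in the other, so the signs within either facet are independent and uniform. Apply (3.2) with $u=K\sqrt\ell$, for large enough $K$, to these at most $2N3^\ell$ facets. This proves (b) with probability tending to one. ∎

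## 4 Unbounded advantage for locally phase-covariant channels

**Theorem 4.1.** *For every sufficiently large $n$, there is a unital, locally phase-covariant channel $\mathcal A$ on $n$ qubits with*
$$
\chi_{\max}(\mathcal A)\le n^{-1/8},\qquad\mathcal C(\mathcal A)\ge\tfrac12\chi_{\max}(\mathcal A\otimes\mathcal A)\ge n^{1/8}.
$$

*Proof.* Let $\ell$ be the largest power of two with $2\ell\lceil\ell^{1.3}\rceil\le n$, and put $N=\lceil\ell^{1.3}\rceil$. Then $n=\Theta(\ell^{2.3})$. We use $N\ell$ data qubits with the signings of Theorem 3.1, and a register $F$ of $N\log\ell$ flag qubits. The remaining qubits are replaced by the maximally mixed state and play no further role.

**The channel.** For $\boldsymbol a\in[\ell]^N$, the $2N$ operators $g_{j,b}=\Gamma_{j,(a_j,b)}$ mutually anticommute. With $g_{T,b}=\prod_{j\in T}g_{j,b_j}$, define
$$
\mathcal E_{\boldsymbol a}(\rho)=\sum_{T\subseteq[N]}\ \sum_{b\in\{0,1\}^T}2^{-|T|}\,\mathrm{tr}(g_{T,b}^\dagger\rho)\,g_{T,b}.
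$$
This is a unital channel. It is the trace-preserving conditional expectation onto the algebra generated by the $g_{j,b}$, followed by a random automorphism. Independently for each $j$, the automorphism multiplies $(g_{j,0},g_{j,1})$ by $(1,1)$, $(1,-1)$ or $(-1,1)$, with probabilities $\frac12,\frac14,\frac14$. Each sign has mean $\frac12$ and their product has mean zero, which gives the formula.

For each $T$, the span of the $g_{T,b}$ is invariant under local phase rotations. Hence $\mathcal E_{\boldsymbol a}$ is locally phase-covariant, and so is the unital channel
$$
\mathcal A(\rho)=\ell^{-N}\sum_{\boldsymbol a}|\boldsymbol a\rangle\langle\boldsymbol a|_F\otimes\mathcal E_{\boldsymbol a}(\operatorname{Tr}_F\rho).
$$

**One use.** The $g_{T,b}$ are orthonormal for $\mathrm{tr}$. With $D$ the output dimension, we get
$$
D\operatorname{Tr}\mathcal A(\rho)^2=1+\sum_{s\ge1}(4\ell)^{-s}W_s .
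$$
Lemma 2.1 with $z_j=1/\ell$, together with Theorem 3.1(b), gives $\sum_s\ell^{-s}W_s\le\sqrt2e^{KN/\ell}$. So there is a cutoff $s_0=O(N/\ell)=O(\ell^{0.3})$ with
$$
\sum_{s>s_0}(4\ell)^{-s}W_s\le\sqrt2\,4^{-s_0}e^{KN/\ell}\le\sqrt2\,e^{-N/\ell}.
$$
For large $\ell$ we have $s_0\le\sqrt N$. For $s\le s_0$, Lemma 2.2 and Theorem 3.1(a) give
$$
(4\ell)^{-s}W_s\le(s\eta)^s,\qquad\eta=\frac{K\sqrt N\log^2\ell}{\ell}=O(\ell^{-0.35}\log^2\ell).
$$
Eventually $s_0\eta\le\frac12$, and these terms sum to at most $\sum_ss\eta\,2^{1-s}=4\eta$. By (2.1),
$$
\chi_{\max}(\mathcal A)=O(\ell^{-0.35}\log^2\ell).\tag{4.1}
$$

**Two uses.** Let $|\Omega\rangle$ be the standard maximally entangled state of the two sets of data qubits. To send a uniform message $u\in\{\pm1\}^N$, apply $\prod_{j:u_j=-1}P_j$ to the first half. This multiplies $\Gamma_{j,\alpha}$ by $u_j$.

The receiver reads the flags $\boldsymbol a,\boldsymbol a'$ and forms $J=\{j:a_j=a_j'\}$. For $j\in J$ the receiver measures the commuting observables $g_{j,0}\otimes g_{j,0}$. Every $g_{T,0}$ is real and orthogonal, so $g_{T,0}\otimes g_{T,0}$ fixes $|\Omega\rangle$. For each $T\subseteq J$, the product of the outcomes in $T$ therefore has mean $4^{-|T|}\prod_{j\in T}u_j$.

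These moments say that the bits in $J$ pass through independent binary symmetric channels with error probability $3/8$. Since $\mathbb E|J|=N/\ell$, the Holevo bound gives
$$
\chi_{\max}(\mathcal A\otimes\mathcal A)\ge\frac N\ell\big(1-h(3/8)\big)\ge\frac{\ell^{0.3}}{25},\tag{4.2}
$$
where $h$ is the binary entropy. As $n^{1/8}=\Theta(\ell^{0.2875})$, the theorem follows from (4.1) and (4.2). ∎

A set of real numbers *contains an $n$-cube* if it contains $2^n$ distinct numbers of the form $E+\sum_{i\in S}\omega_i$, $S\subseteq[n]$.

**Corollary 4.2.** *Let $n$ be large enough for Theorem 4.1. Let $H$ be a finite-dimensional Hamiltonian whose spectrum contains an $n$-cube. Then some $H$-covariant channel has $\chi_{\max}\le n^{-1/8}$ and $\mathcal C\ge n^{1/8}$. This applies to:*

*(i) $H=\operatorname{diag}(0,1,\dots,d-1)$ with $d\ge2^n$;*

*(ii) every $H$ with $d$ distinct integer levels in an interval of length $d^{1+2^{-n}}$, once $d$ is large in terms of $n$.*

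*Moreover, for every $\delta>0$, there is a channel on one bosonic mode, covariant under the number operator, with $\chi_{\max}\le\delta$ and $\mathcal C=\infty$. Here no energy constraint is imposed.*

*Proof.* Choose one eigenvector for each level of the cube, and let $\Pi$ project onto their span. Identify this span with $n$ qubits, on which $H=E+\sum_i\omega_i|1\rangle\langle1|_i$. The channel
$$
\mathcal R(\rho)=\Pi\rho\Pi+2^{-n}\operatorname{Tr}[(I-\Pi)\rho]\,\Pi
$$
is $H$-covariant and fixes every state on the span. Hence $\mathcal A\circ\mathcal R$ is $H$-covariant, and its tensor powers have the same outputs as those of $\mathcal A$.

For (i), take $\omega_i=2^{i-1}$.

For (ii), we use the argument of Szemerédi's cube lemma [18]. Let $\Lambda_0$ be the spectrum and $G=d^{1+2^{-n}}$. Put $\Lambda_i=\Lambda_{i-1}\cap(\Lambda_{i-1}-\omega_i)$, where the positive integer $\omega_i$ avoids the at most $3^n$ combinations of $\omega_1,\dots,\omega_{i-1}$ with coefficients $0,\pm1$. By pigeonhole we can choose it so that
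$$
|\Lambda_i|\ge\frac1G\left(\binom{|\Lambda_{i-1}|}2-3^n|\Lambda_{i-1}|\right)\ge\frac{|\Lambda_{i-1}|^2}{4G},
$$
provided $|\Lambda_{i-1}|\ge4\cdot3^n+2$. Inductively $|\Lambda_i|\ge4G(d/4G)^{2^i}$, which tends to infinity with $d$ for every $i\le n$. Any $E\in\Lambda_n$ gives an $n$-cube.

For the last statement, take large $n_k$ with $n_k^{1/8}\ge5^k/\delta+5^k$. With probability $2^{-k}$, $k\ge1$, apply the channel $\mathcal A\circ\mathcal R$ built on the lowest $2^{n_k}$ levels. Then shift its output into the $k$th of a family of disjoint energy intervals. The result is covariant, and its outputs are direct sums with input-independent weights. The Holevo quantity of any ensemble is thus at most $\sum_k2^{-k}n_k^{-1/8}\le\delta$. Two uses achieve the rate $4^{-k}n_k^{1/8}$ per use for every $k$, and these rates are unbounded. ∎

The next bound shows that an unbounded advantage requires many subsystems. Large local dimensions are not enough.

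**Proposition 4.3.** *If $\mathcal A$ is locally phase-covariant on $n$ finite-dimensional subsystems, then for every finite-dimensional channel $\mathcal M$,*
$$
\chi_{\max}(\mathcal A\otimes\mathcal M)\le\chi_{\max}(\mathcal A)+\chi_{\max}(\mathcal M)+n .
$$
*In particular, $\mathcal C(\mathcal A)\le\chi_{\max}(\mathcal A)+n$.*

*Proof.* We use a consequence of the case $W=0$ of [8, Theorem 3.1]. Let $(c_{xy})\ge0$ be a scalar matrix and $(G_{xy})\ge0$ a block matrix. If $(c_{xy}G_{xy})$ has trace one, its entropy is at least
$$
\sum_xc_{xx}\operatorname{Tr}(G_{xx})\,S(G_{xx}/\operatorname{Tr}G_{xx}).\tag{4.3}
$$

By covariance, the Kraus operators of $\mathcal A$ can be chosen as joint eigenvectors of conjugation by local phase rotations. Each then has the form $|y_T\rangle\langle x_T|\otimes D$. Here $T\subseteq[n]$, the strings $x_T,y_T$ differ in every position, and $D$ is diagonal on the other subsystems.

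Write a pure input as $\sum_x\sqrt{r_x}|x\rangle|v_x\rangle$ with unit vectors $v_x$. Let $\mathsf X$ have law $r$. Given $\mathsf X=x$, let $\mathsf Y$ have the law of the diagonal state $\mathcal A(|x\rangle\langle x|)$. Let $\mathsf T$ be the set where $\mathsf X$ and $\mathsf Y$ differ.

Grouping Kraus operators writes the joint output $\sigma$ as a mixture over the values of $(\mathsf T,\mathsf X_{\mathsf T},\mathsf Y_{\mathsf T})$, and (4.3) applies to each component. For fixed $T$, different values of $y_T$ give orthogonal components. By concavity,
$$
\begin{aligned}
S(\sigma)&\ge S(\mathsf Y_{\mathsf T}|\mathsf T)+\sum_xr_xS(\mathcal M(|v_x\rangle\langle v_x|))\\
&\ge\sum_xr_x\big[S(\mathcal A(|x\rangle\langle x|))+S(\mathcal M(|v_x\rangle\langle v_x|))\big]-n .
\end{aligned}
$$
The second step uses $S(\mathsf Y_{\mathsf T}|\mathsf T)\ge S(\mathsf Y|\mathsf X,\mathsf T)\ge S(\mathsf Y|\mathsf X)-n$.

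Now take an ensemble of pure inputs, with average marginals $\bar\rho$ and $\bar\rho'$. The diagonal pinching $\mathcal P$ commutes with $\mathcal A$. So the average output has entropy at most $S(\mathcal A(\mathcal P\bar\rho))+S(\mathcal M(\bar\rho'))$. Subtracting the averaged lower bound leaves the Holevo quantity of an ensemble for $\mathcal A$, that of an ensemble for $\mathcal M$, and $n$. The capacity bound follows by induction on the number of uses. ∎

## 5 Nonadditivity for an explicit Majorana channel

We now give an example that needs no random choice of the channel and has a larger symmetry group. Let $m$ be even, and define $2m$ Majorana operators on $m$ qubits by
$$
\gamma_{2j-1}=\sigma^z_1\cdots\sigma^z_{j-1}\sigma^x_j,\qquad\gamma_{2j}=\sigma^z_1\cdots\sigma^z_{j-1}\sigma^y_j .
$$
Divide them into two registers $I_1=\{1,\dots,m\}$ and $I_2=\{m+1,\dots,2m\}$.

Every orthogonal transformation of the $\gamma_a$ is implemented by a unitary, unique up to a phase. In particular, each $x\in\{\pm1\}^{2m}$ corresponds to a Pauli string $U_x$ with $U_x\gamma_aU_x^\dagger=x_a\gamma_a$, and every Pauli string arises in this way. Set
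$$
\theta_1=2,\qquad\theta_2=3,\qquad w_i=\lfloor(m-\theta_i\sqrt m)/2\rfloor .
$$
Independently for $i=1,2$, choose $w_i$ or $w_i+1$ by a fair coin, and put that many minus signs at uniformly random positions of $I_i$. For this random $x$, define
$$
\mathcal B(\rho)=\mathbb E\,U_x\rho U_x^\dagger .
$$

**Theorem 5.1.** *The channel $\mathcal B$ is covariant under the irreducible projective representation of $O(m)\times O(m)$ that rotates the two registers. In particular, it is locally phase-covariant. As $m\to\infty$ through even integers,*
$$
\chi_{\max}(\mathcal B)\le\frac{91+o(1)}{4m\ln2},\qquad\frac12\chi_{\max}(\mathcal B\otimes\mathcal B)\ge\frac{97-o(1)}{4m\ln2}.
$$

The gain has a simple source. Fixing the number of flips makes the signs in a register negatively correlated, which weakens the bilinears $\gamma_a\gamma_b$ within it. Bilinears across the registers are inefficient because the two biases differ. A maximally entangled input to two uses suffers neither loss.

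*Proof.* **Eigenvalues and symmetry.** Let $\gamma_T$ be a monomial with $s_i$ factors in $I_i$. Then $\mathcal B(\gamma_T)=\lambda^{(1)}_{s_1}\lambda^{(2)}_{s_2}\gamma_T$, where $\lambda^{(i)}_s$ is the mean product of $s$ distinct signs in $I_i$. The group $O(m)\times O(m)$ preserves the span of the monomials of each bidegree $(s_1,s_2)$, which proves covariance. It contains all Pauli strings, so it acts irreducibly. It also contains the phase rotation of qubit $j$, which rotates $\gamma_{2j-1}$ and $\gamma_{2j}$.

Let $\kappa_s$ be the mean product of $s$ distinct signs when exactly $w$ of the $m$ signs are negative. Multiplying this product by the sum of all the signs, or by their product, gives
$$
(m-s)\kappa_{s+1}=(m-2w)\kappa_s-s\kappa_{s-1},\qquad\kappa_{m-s}=(-1)^w\kappa_s .
$$
The first identity becomes the recurrence of the Hermite polynomials $H_0=1$, $H_1(\theta)=\theta$, $H_2(\theta)=\theta^2-1,\dots$ after rescaling. Average over $w\in\{w_i,w_i+1\}$. For each fixed $s$ we obtain
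$$
\lambda^{(i)}_s=m^{-s/2}\big(H_s(\theta_i)+O(m^{-1/2})\big),\qquad\lambda^{(i)}_{m-s}=O(m^{-(s+1)/2}),\qquad\lambda^{(i)}_m=0.\tag{5.1}
$$
Each sign pattern on $I_i$ has probability $O(\sqrt m\,2^{-m})$. Parseval's identity therefore gives
$$
\sum_s\binom ms(\lambda^{(i)}_s)^2=O(\sqrt m).\tag{5.2}
$$

**Two uses.** The states $(U_y\otimes I)|\Omega\rangle$ form an orthonormal basis. The channel $\mathcal B\otimes\mathcal B$ multiplies the label $y$ coordinatewise by $xx'$, where $x'$ is an independent copy of $x$. For $a\in I_i$, the sign $x_ax_a'$ has mean $(\theta_i^2+o(1))/m$. Use the uniform ensemble, subadditivity of entropy and Pinsker's inequality:
$$
\chi_{\max}(\mathcal B\otimes\mathcal B)\ge2m-S(xx')\ge\sum_a\frac{(\mathbb E\,x_ax_a')^2}{2\ln2}=\frac{2^4+3^4+o(1)}{2m\ln2}.
$$

**One use, degrees one and two.** Write $2^m\mathcal B(\rho)=I+X$ and $X=X_1+X_2+X_{\ge3}$ according to degree. Let $\|X\|_p=(\mathrm{tr}|X|^p)^{1/p}$. All estimates below are uniform in $\rho$.

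The squared expectations of mutually anticommuting Hermitian unitaries sum to at most one. Hence $\sum_a\langle\gamma_a\rangle^2\le1$, and $\sum_{b\ne a}|\langle\gamma_a\gamma_b\rangle|^2\le1$ for each $a$. The first bound and (5.1) give $\|X_1\|_2^2\le(9+o(1))/m$.

The squared eigenvalue of $\gamma_a\gamma_b$, multiplied by $m^2$, tends to $9$ within $I_1$, to $64$ within $I_2$, and to $36$ across the registers. Put $u_a=9$ on $I_1$ and $u_a=64$ on $I_2$. All three limits are at most $(u_a+u_b)/2$, so
$$
\|X_2\|_2^2\le\frac{1+o(1)}{m^2}\sum_a\frac{u_a}2\sum_{b\ne a}|\langle\gamma_a\gamma_b\rangle|^2\le\frac{73+o(1)}{2m}.
$$

**One use, higher degrees.** Apply Lemma 2.1 to the $2m$ operators $\gamma_a$, with $\mathsf I$ a single point and one parameter $z$ for each register. The squared expectations of bidegree $(s_1,s_2)$ sum to at most $\sqrt2\,\mu_{s_1}\mu_{s_2}$, where
$$
\mu_s=\inf_{z>0}z^{-s}(1+z^2)^{m/2}=2^{mh(s/m)/2}\le\sqrt{(m+1)\tbinom ms}.
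$$
This bidegree thus contributes at most $\sqrt2\,b^{(1)}_{s_1}b^{(2)}_{s_2}$ to $\|X\|_2^2$, with $b^{(i)}_s=(\lambda^{(i)}_s)^2\mu_s$.

For fixed $s$ we have $\mu_s=\mu_{m-s}=O(m^{s/2})$. By (5.1),
$$
b_s=O(m^{-s/2})\quad(0\le s\le4),\qquad b_{m-s}=O(m^{-3/2})\quad(1\le s\le4),\qquad b_m=0 .
$$
For $5\le s\le m-5$ we have $\mu_s/\binom ms=O(m^{-2})$, so (5.2) bounds the sum of the remaining $b_s$ by $O(m^{-3/2})$. Therefore $\|X_{\ge3}\|_2^2=O(m^{-3/2})$, and
$$
\|X\|_2^2\le\frac{91+o(1)}{2m}.\tag{5.3}
$$

**From purity to entropy.** Let $\varphi(y)=(1+y)\ln(1+y)-y$. Since $\mathrm{tr}X=0$,
$$
\big(m-S(\mathcal B(\rho))\big)\ln2=\mathrm{tr}\,\varphi(X).
$$
We have $\varphi(y)\le y^2$ for $y\ge-1$, and $\varphi(y)\le\frac12(1+|y|)y^2$ for $|y|\le1$.

The operator $X_1^2$ is a scalar. After an orthogonal change of the Majorana operators, $X_2$ is a real combination of the commuting operators $\mathrm i\gamma_{2j-1}\gamma_{2j}$, which are independent uniform signs under $\mathrm{tr}$. Thus $\|X_2\|_4\le3^{1/4}\|X_2\|_2$, and $\|X_1+X_2\|_4=O(m^{-1/2})$.

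Let $\Pi$ be the spectral projection of $X$ onto $\{|y|>m^{-1/4}\}$. By (5.3), $\mathrm{tr}\,\Pi=O(m^{-1/2})$. Hölder's inequality gives
$$
\|X\Pi\|_2\le\|X_1+X_2\|_4(\mathrm{tr}\,\Pi)^{1/4}+\|X_{\ge3}\|_2=O(m^{-5/8}).
$$
Consequently
$$
\mathrm{tr}\,\varphi(X)\le\tfrac12(1+m^{-1/4})\|X\|_2^2+\|X\Pi\|_2^2\le\frac{91+o(1)}{4m}.
$$
The first inequality in (2.1) completes the proof. ∎

## 6 Discussions

Consider the supremum of the advantage over locally phase-covariant channels on $n$ subsystems, each of dimension at least two. It is zero for $n=1$ by [8]. For large $n$ it lies between $n^{1/8}-1$ and $n$: Theorem 4.1 transfers to larger local dimensions by the map $\mathcal R$ of Corollary 4.2, applied to two levels of each subsystem. We have not determined the true order. Without symmetry, gains linear in the number of qubits have been reported (see the account in [6]). Our loss comes partly from the net in Theorem 3.1, whose size grows with the degree.

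Both examples are asymptotic, and we give no explicit size threshold. What is the smallest number of qubits on which a locally phase-covariant channel has an advantage?

For Hamiltonians, distinct level differences exclude an advantage, while large additive cubes permit an arbitrarily large one. It remains open whether the absence of large cubes keeps the advantage bounded.

Finally, the group in Theorem 5.1 is disconnected, and its identity component does not act irreducibly. Can a channel be nonadditive while covariant under an irreducible representation of a connected compact group, such as the rotations of a single spin?

## AI usage

This paper was written by an AI system. The proofs have not been formally verified.
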